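\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Qo}{Q^{(1)}}
\newcommand{\Po}{P^{(1)}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{A doubling inequality for PPT channels and their complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coherent information of a quantum channel can grow when several uses are combined, and in general it says little about the quantum capacity. We show that, for finite-dimensional channels whose complement has positive partial transpose (PPT), this growth is at most a factor of two. The result follows from a new entropy inequality, which also limits the privacy available from PPT resources. The private capacity of a PPT channel is at most half the quantum capacity of its complement, and the one-way distillable key of a PPT state is at most its conditional entropy. Even with two-way public discussion, a PPT channel with $d$-dimensional input yields at most $\frac13\log d$ secret bits per use. An explicit family of channels shows that the constants in these three privacy bounds and in the entropy inequality are optimal. Finally, regularization remains necessary. For every block length there is a channel with PPT complement, hence a regularized more capable channel, whose quantum capacity exceeds its coherent information per use at that block length by a constant factor. The supremum of such factors lies between $33/32$ and $2$.
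\end{abstract}

\section{Overview and main results}

The quantum capacity $Q(\cN)$ and the private capacity $P(\cN)$ of a channel are given by limits over arbitrarily many channel uses. Their single-use versions, the coherent information $\Qo(\cN)$ and the private information $\Po(\cN)$, can be poor substitutes. For instance, the coherent information of any prescribed number of uses can vanish although the capacity is positive~\cite{Cubitt}, and the private information also resists truncation at a fixed block length~\cite{ES}. One would like to know which properties of a channel limit this superadditivity, and which limit the difference between $P$ and $Q$.

Many of the known answers refer to the complementary channel $\cN^c$, whose output is the environment. Degradable channels have $Q=\Qo$~\cite{DS}. Watanabe~\cite{Wat} proved that $P=Q=\Qo$ for \emph{regularized less noisy} channels, defined by $P(\cN^c)=0$. For the larger class of \emph{regularized more capable} channels, defined by $Q(\cN^c)=0$, he proved $P=Q$. Hirche and Leditzky~\cite{HL} established the quantitative statement
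\begin{equation}\label{eq:HL}
Q(\cN)\le P(\cN)\le Q(\cN)+Q(\cN^c),
\end{equation}
and bounded $Q(\cN)-\Qo(\cN)$ by the entanglement-assisted private information of $\cN^c$. Less noisy channels that are not degradable have since been found~\cite{ZW,Hirche}, as have superadditive channels whose complements have additive coherent information~\cite{SS}.

These results leave open what regularization does to a more capable channel. The standard channels that are more capable but not less noisy are complements of PPT channels. A PPT channel has no quantum capacity~\cite{HHH}, yet it can have private capacity~\cite{HHHO,HPHH}. The extreme case in which both $\cN$ and $\cN^c$ are PPT is understood: both are then entanglement breaking~\cite{MHS}. When only $\cN^c$ is PPT, we know of no earlier dimension-independent bound on $Q(\cN)$ in terms of $\Qo(\cN)$, and of no example with $Q(\cN)>\Qo(\cN)$. This work provides both. All systems are finite-dimensional.

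Section~\ref{sec:channels} contains the main result, which we call the \emph{doubling inequality}. Write $I_c(\rho,\cN)=H(\cN(\rho))-H(\cN^c(\rho))$. Let $\cN_1,\dots,\cN_r$ have PPT complements, and let $\{p_x,\rho_x\}$ be an ensemble of joint inputs whose average has marginals $\sigma_1,\dots,\sigma_r$. Theorem~\ref{thm:doubling} states that
\begin{equation}\label{eq:intro-doubling}
\sum_x p_x\, I_c(\rho_x,\cN_1\otimes\dots\otimes\cN_r)\le 2\sum_{i=1}^r I_c(\sigma_i,\cN_i).
\end{equation}
For degradable channels this holds without the factor $2$, by concavity and subadditivity of the coherent information. Under the PPT assumption both properties can fail, but together they fail by at most this factor, whatever the dimensions and the number of channels. In Theorem~\ref{thm:capacities} we deduce that, if $\cN^c$ is PPT,
\begin{align}
\Qo(\cN)\le Q(\cN)=P(\cN)&\le 2\Qo(\cN),\label{eq:intro-Q}\\
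P(\cN^c)\le \tfrac12 Q(\cN)&\le \Qo(\cN).\label{eq:intro-P}
\end{align}
Applied to the same PPT channel, \eqref{eq:HL} gives $P(\cN^c)\le Q(\cN)$. Equation~\eqref{eq:intro-P} halves that bound and removes its regularization.

Section~\ref{sec:states} turns to states and to two-way communication. For a PPT state $\rho_{AB}$ with complementary state $\rho^c_{AB}$, Theorem~\ref{thm:oneway} bounds the one-way distillable key and entanglement by
\begin{equation}
K_\to(\rho_{AB})\le\tfrac12 D_\to(\rho^c_{AB})\le H(A|B)_\rho .
\end{equation}
With unlimited two-way public discussion, Theorem~\ref{thm:twoway} gives, for every PPT state $\rho_{AB}$ and every PPT channel $\cM\colon A\to B$,
\begin{equation}\label{eq:intro-third}
K_\leftrightarrow(\rho_{AB})\le\tfrac13\min\{H(A),H(B)\},\qquad
P_\leftrightarrow(\cM)\le\tfrac13\log\min\{|A|,|B|\}.
\end{equation}
The best previous general bounds of this form that we know have the constant $\frac12$. They come from $P\le\frac12(\log|A|+Q)$~\cite{LLSS} and from $K_\leftrightarrow\le\frac12I(A:B)$~\cite{CEHHOR}. There are channels with $Q\le1$ and $P=\frac12\log|A|$ in arbitrarily large dimension~\cite{LLSS}. Thus the PPT condition restricts privacy substantially more than a bounded quantum capacity does.

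In Section~\ref{sec:examples} we construct examples. Theorem~\ref{thm:optimal} shows that the constant $2$ in \eqref{eq:intro-doubling} and the constant $\frac12$ in \eqref{eq:intro-P} are optimal. It also determines the largest private capacity of a PPT channel with $d$-dimensional input and unrestricted output dimension:
\begin{equation}
\sup_{\cM\text{ PPT},\ |A|=d}P(\cM)=\tfrac13\log d-O(\log\log d).
\end{equation}
Theorem~\ref{thm:super} then shows that more capable channels need regularization. For every $k$ and every $\gamma<33/32$, there is a channel with PPT complement and
\begin{equation}
Q(\cN)\ge\gamma\cdot\tfrac1k\Qo(\cN^{\otimes k})>0,
\end{equation}
and the difference $Q(\cN)-\frac1k\Qo(\cN^{\otimes k})$ can be made arbitrarily large. We do not determine the best constant in \eqref{eq:intro-Q}. This and other questions are collected in Section~\ref{sec:outlook}.

\section{The doubling inequality and its implications}\label{sec:channels}

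\subsection{Definitions and notation}

Logarithms are to base two, $|A|$ is the dimension of $A$, and $\|\cdot\|_p$ is the Schatten $p$-norm. Ensembles are finite. A channel $\cN\colon A\to B$ has a Stinespring isometry $V\colon A\to BE$, and $\cN^c(\rho)=\tr_B V\rho V^\dagger$. If $R$ purifies the input $\rho$, then
\begin{equation}\label{eq:Ic}
I_c(\rho,\cN)=H(B)-H(E)=H(R|E)\le H(\rho).
\end{equation}
We set $\Qo(\cN)=\max_\rho I_c(\rho,\cN)$ and $\Po(\cN)=\sup\{I(X:B)-I(X:E)\}$, where $X$ labels an ensemble of inputs. The capacities are $Q(\cN)=\lim_n\frac1n\Qo(\cN^{\otimes n})$ and $P(\cN)=\lim_n\frac1n\Po(\cN^{\otimes n})$; see~\cite{Wilde}. For an ensemble $\{p_x,\rho_x\}$ with average $\bar\rho$, expanding the mutual informations gives
\begin{equation}\label{eq:priv}
I(X:E)-I(X:B)=\sum_xp_xI_c(\rho_x,\cN)-I_c(\bar\rho,\cN).
\end{equation}

The superscript $\Gamma$ denotes transposition of the reference system. It preserves $\|\cdot\|_2$. A positive operator $\omega_{RE}$ is PPT if $\omega^\Gamma\ge0$, and a channel is PPT if its Choi operator is. A PPT channel maps every positive operator on reference and input to a PPT operator, and tensor products of PPT channels are PPT. Every PPT operator obeys the reduction criterion $\omega_{RE}\le I_R\otimes\omega_E$~\cite{HH}. Consequently
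\begin{equation}\label{eq:purity}
\|\omega_{RE}\|_2^2\le\tr[\omega_{RE}(I_R\otimes\omega_E)]=\|\omega_E\|_2^2 .
\end{equation}
The same criterion gives $H(R|E)\ge0$ for PPT states, so $I_c(\rho,\cN)\ge0$ whenever $\cN^c$ is PPT.

\subsection{The doubling inequality}

We begin with a one-shot estimate. It says that, if two inputs produce similar states on $B$, then each must leave a trace on the part of $E$ occupied by the other. Two-by-two blocks of the partial transpose have been used before to bound the distance between PPT states and private states~\cite{BHHJS,SWRH}. Here we combine them with \eqref{eq:purity} and with arbitrary filters on $E$.

\begin{lemma}\label{lem:overlap}
Let $\cN^c$ be PPT, let $\rho_0,\rho_1$ be input states, and let $g_0,g_1$ be operators on $E$. Define $\tilde\beta_i=\tr_E[g_iV\rho_iV^\dagger g_i^\dagger]$. Then
\begin{equation}\label{eq:overlap}
\tr[\tilde\beta_0\tilde\beta_1]\le\big\|g_0\cN^c(\rho_1)g_0^\dagger\big\|_2\,\big\|g_1\cN^c(\rho_0)g_1^\dagger\big\|_2 .
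\end{equation}
\end{lemma}

\begin{proof}
Choose purifications $\ket{\psi_i}_{RA}$, and put $Z_{ij}=(\id_R\otimes\cN^c)(\kb{\psi_i}{\psi_j})$ and
\[
Y=g_0Z_{01}g_1^\dagger,\qquad \omega_0=g_0Z_{11}g_0^\dagger,\qquad \omega_1=g_1Z_{00}g_1^\dagger .
\]
View the vector $g_iV\ket{\psi_i}$ as a matrix $M_i$ with rows indexed by $RE$ and columns by $B$. Then $Y=M_0M_1^\dagger$ and $M_i^\dagger M_i=\tilde\beta_i^{\,T}$, so $\|Y\|_2^2=\tr[\tilde\beta_0\tilde\beta_1]$.

The operator $\sum_{ij}\kb ij\otimes Z_{ij}$ is the output of $\cN^c$ on the vector $\sum_i\ket i\ket{\psi_i}$. It stays positive when both the label and $R$ are transposed. Conjugating the result by $\operatorname{diag}(g_1,g_0)$ gives
\[
\begin{pmatrix}\omega_1^\Gamma&(Y^\Gamma)^\dagger\\ Y^\Gamma&\omega_0^\Gamma\end{pmatrix}\ge0 .
\]
Hence $Y^\Gamma=(\omega_0^\Gamma)^{1/2}K(\omega_1^\Gamma)^{1/2}$ for a contraction $K$. H\"older's inequality yields
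\[
\|Y\|_2^2=\|Y^\Gamma\|_2^2\le\|\omega_0^\Gamma\|_2\|\omega_1^\Gamma\|_2=\|\omega_0\|_2\|\omega_1\|_2 .
\]
Both $\omega_0$ and $\omega_1$ are PPT, and their marginals on $E$ are the operators on the right of \eqref{eq:overlap}. Equation~\eqref{eq:purity} completes the proof.
\end{proof}

Next we apply the lemma to two independent random codes that look the same on $B$.

\begin{proposition}\label{prop:ensemble}
If $\cN^c$ is PPT, then every ensemble $\{p_x,\rho_x\}$ with average $\bar\rho$ satisfies
\begin{equation}\label{eq:ensemble}
\sum_xp_xI_c(\rho_x,\cN)\le2I_c(\bar\rho,\cN).
\end{equation}
\end{proposition}

\begin{proof}
Entropies refer to the state $\sum_xp_x\kb xx_X\otimes V\rho_xV^\dagger$. Write $\beta=\cN(\bar\rho)$, $\eta=\cN^c(\bar\rho)$ and $\eta_x=\cN^c(\rho_x)$. Fix $\delta>0$. All limits below are for $n\to\infty$.

\emph{Codes.} A random code $\cC$ consists of $L=\lceil2^{n(I(X:B)+\delta)}\rceil$ independent words $x^n$ with distribution $p^{\otimes n}$. Let $\rho_\cC$ be the uniform mixture of the corresponding states $\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. Let $\beta_\cC$ and $\eta_\cC$ be its outputs on $B^n$ and $E^n$. Then $\mathbb E\,\eta_\cC=\eta^{\otimes n}$. Since the rate exceeds $I(X:B)$, the soft covering lemma~\cite{AW,CG} gives
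\begin{equation}\label{eq:cover}
\mathbb E\,\|\beta_\cC-\beta^{\otimes n}\|_1\to0 .
\end{equation}

\emph{Projectors.} Put $\mu=2^{-n(H(E)-\delta)}$. By typicality~\cite{Wilde}, there are projectors $\Pi_B$, $\Pi_E$ and $\Pi_{x^n}$ with
\begin{align*}
\rank\Pi_B&\le2^{n(H(B)+\delta)}, & \tr[\Pi_B\beta^{\otimes n}]&\to1,\\
\Pi_E\eta^{\otimes n}\Pi_E&\le\mu\Pi_E, & \tr[\Pi_E\eta^{\otimes n}]&\to1,\\
\rank\Pi_{x^n}&\le2^{n(H(E|X)+\delta)}, & \mathbb E\tr[\Pi_{x^n}(\eta_{x_1}\otimes\dots\otimes\eta_{x_n})]&\to1 .
\end{align*}
Let $\Pi_\cC$ project onto the sum of the ranges of the $\Pi_{x^n}$ with $x^n\in\cC$. Then
\begin{equation}\label{eq:PiC}
\rank\Pi_\cC\le\nu:=L\,2^{n(H(E|X)+\delta)},\qquad\mathbb E\tr[\Pi_\cC\eta_\cC]\to1 .
\end{equation}
Let $\Theta_\cC$ be the spectral projector of $\Pi_E\eta_\cC\Pi_E$ for the interval $[0,n\mu]$. The projector $I-\Theta_\cC$ has rank at most $1/(n\mu)$, and its range lies in that of $\Pi_E$. Therefore
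\begin{equation}\label{eq:Theta}
\tr[(I-\Theta_\cC)\eta^{\otimes n}]\le1/n .
\end{equation}

\emph{Filters.} Draw independent codes $\cC_0,\cC_1$ and define
\[
g_0=\Pi_{\cC_0}\Theta_{\cC_1}\Pi_E,\qquad g_1=\Pi_{\cC_1}\Theta_{\cC_0}\Pi_E .
\]
By construction, $g_0\eta_{\cC_1}g_0^\dagger\le n\mu\Pi_{\cC_0}$ and $g_1\eta_{\cC_0}g_1^\dagger\le n\mu\Pi_{\cC_1}$. Lemma~\ref{lem:overlap}, applied to $\cN^{\otimes n}$ and the inputs $\rho_{\cC_0},\rho_{\cC_1}$, gives for every pair of codes
\begin{equation}\label{eq:upper}
\tr[\tilde\beta_0\tilde\beta_1]\le n^2\mu^2\nu .
\end{equation}

The filters hardly disturb their own codes. Let $\ket{\Psi_0}$ be a purification of $\rho_{\cC_0}$ after $V^{\otimes n}$ has acted. Telescoping the product that defines $g_0$ gives
\[
\|(I-g_0)\Psi_0\|\le\|(I-\Pi_{\cC_0})\Psi_0\|+\|(I-\Theta_{\cC_1})\Psi_0\|+\|(I-\Pi_E)\Psi_0\| .
\]
The square of each term on the right has vanishing expectation. For the first this is \eqref{eq:PiC}. For the other two, average over $\cC_0$, which is independent of $\cC_1$, and use \eqref{eq:Theta} and typicality. Moreover, $\|\tilde\beta_0-\beta_{\cC_0}\|_1\le2\|(I-g_0)\Psi_0\|$. The same argument applies to $g_1$. Together with \eqref{eq:cover}, this lets us fix a sequence of pairs of codes with
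\begin{equation}\label{eq:close}
\|\tilde\beta_i-\beta^{\otimes n}\|_1\to0\qquad(i=0,1).
\end{equation}

\emph{Overlap.} The Powers--St\o rmer inequality $\|\sqrt a-\sqrt b\|_2^2\le\|a-b\|_1$~\cite{PS} and \eqref{eq:close} imply $\tr[\tilde\beta_0^{1/2}\tilde\beta_1^{1/2}]\to1$. Insert $I=\Pi_B+(I-\Pi_B)$ and use the Cauchy--Schwarz inequality on both terms:
\[
\tr[\tilde\beta_0^{1/2}\tilde\beta_1^{1/2}]\le\sqrt{\rank\Pi_B\cdot\tr[\tilde\beta_0\tilde\beta_1]}+\sqrt{\tr[(I-\Pi_B)\tilde\beta_0]\,\tr\tilde\beta_1}.
\]
The last term tends to zero, so $\tr[\tilde\beta_0\tilde\beta_1]\ge(1-o(1))2^{-n(H(B)+\delta)}$. Comparing exponents with \eqref{eq:upper} gives
\[
-H(B)\le-2H(E)+I(X:B)+H(E|X)+5\delta .
\]
As $\delta\to0$, this becomes $H(B|X)-H(E|X)\le2(H(B)-H(E))$, which is \eqref{eq:ensemble}.
\end{proof}

Proposition~\ref{prop:ensemble} controls the failure of concavity. To control superadditivity too, we express the correlations between channel uses through a classical label. We take many copies of the joint input and shuffle the inputs of each channel independently. Permutations of independent runs also underlie recent reductions of two-way capacities to state distillation~\cite{SW,PBBS}.

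\begin{theorem}[Doubling inequality]\label{thm:doubling}
Let $\cN_i\colon A_i\to B_i$, $i=1,\dots,r$, be channels with PPT complements, and let $\cN=\cN_1\otimes\dots\otimes\cN_r$. Let $\{p_x,\rho_x\}$ be an ensemble on $A_1\cdots A_r$, and let $\sigma_i$ be the marginal of its average on $A_i$. Then
\begin{equation}
\sum_xp_xI_c(\rho_x,\cN)\le2\sum_{i=1}^rI_c(\sigma_i,\cN_i).
\end{equation}
\end{theorem}

\begin{proof}
Draw $n$ independent states from the ensemble. For each $i$, apply an independent, uniformly random permutation to the $n$ copies of $A_i$. Regard the drawn labels and the permutations as the label of a new ensemble for $\cN^{\otimes n}$. These permutations only permute the outputs, so the average coherent information of the new ensemble is $n\sum_xp_xI_c(\rho_x,\cN)$.

The average state $\omega$ of the new ensemble is invariant under the product group $\mathfrak S_n^r$, and its marginal on $A_i^n$ is $\sigma_i^{\otimes n}$. By subadditivity, its output has entropy at most $n\sum_iH(\cN_i(\sigma_i))$. Its complementary output is also invariant. By Lemma~\ref{lem:perm}, that output has entropy at least $n\sum_iH(\cN_i^c(\sigma_i))-O(\log n)$. Proposition~\ref{prop:ensemble} now gives
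\[
n\sum_xp_xI_c(\rho_x,\cN)\le2I_c(\omega,\cN^{\otimes n})\le2n\sum_iI_c(\sigma_i,\cN_i)+O(\log n).
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Capacity bounds}

\begin{theorem}\label{thm:capacities}
If $\cN^c$ is PPT, then
\begin{align}
\Qo(\cN)\le Q(\cN)=P(\cN)&\le2\Qo(\cN),\label{eq:Qbound}\\
P(\cN^c)\le\tfrac12Q(\cN)&\le\Qo(\cN).\label{eq:Pbound}
\end{align}
If $\cN_1,\dots,\cN_r$ all have PPT complements, then $Q(\cN_1\otimes\dots\otimes\cN_r)\le2\sum_i\Qo(\cN_i)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:doubling}, applied to a single state on $n$ uses of each $\cN_i$, gives $\Qo(\bigotimes_i\cN_i^{\otimes n})\le2n\sum_i\Qo(\cN_i)$. This proves the last claim and the upper bound in \eqref{eq:Qbound}. The equality $P(\cN)=Q(\cN)$ is Watanabe's; it follows from \eqref{eq:HL} and $Q(\cN^c)=0$.

Combining \eqref{eq:priv} with \eqref{eq:ensemble}, every ensemble satisfies
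\begin{equation}\label{eq:half}
I(X:E)-I(X:B)\le\tfrac12\sum_xp_xI_c(\rho_x,\cN).
\end{equation}
Thus $\Po(\cN^c)\le\frac12\Qo(\cN)$. Applying this to $\cN^{\otimes n}$ and regularizing gives \eqref{eq:Pbound}.
\end{proof}

The factor two also holds under an input constraint. Given an input on $n$ uses of $\cN$, apply Theorem~\ref{thm:doubling} to the ensemble of its cyclic shifts. This bounds its coherent information by $2nI_c(\bar\sigma,\cN)$, where $\bar\sigma$ is the average of its marginals. If the input obeys a mean energy constraint, then so does $\bar\sigma$.

The next consequence is the source of the constant $\frac13$.

\begin{lemma}\label{lem:third}
If $\cN^c$ is PPT, then every ensemble with average $\bar\rho$ satisfies $I(X:E)-I(X:B)\le\frac13H(\bar\rho)$.
\end{lemma}

\begin{proof}
Denote the left side by $\kappa$. Equations~\eqref{eq:half} and~\eqref{eq:Ic} give $2\kappa\le\sum_xp_xH(\rho_x)$. Data processing gives $\kappa\le I(X:E)\le H(\bar\rho)-\sum_xp_xH(\rho_x)$. Add the two inequalities.
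\end{proof}

\section{Quantum states and two-way key distillation}\label{sec:states}

In this section Alice and Bob share the PPT state, so $B$ and $E$ exchange the roles they had above. Let $\psi_{ABE}$ purify a PPT state $\rho_{AB}$, and let $\rho^c_{AB}=\psi_{AE}$. The inclusion of the support of $\psi_{BE}$ into $BE$ is a Stinespring isometry. The Choi operator of the resulting channel to $B$ is obtained from $\rho_{AB}$ by a filter on $A$, so this channel is PPT. A measurement on $A$ with outcome $X$ prepares an ensemble of inputs for it, with average $\psi_{BE}$.

Define $F(X)=H(E|X)-H(B|X)$. Since $H(E)-H(B)=H(A|B)$ and $H(BE)=H(A)$, Proposition~\ref{prop:ensemble} and Lemma~\ref{lem:third} become
\begin{align}
F(X)&\le2H(A|B),\label{eq:state-doubling}\\
I(X:B)-I(X:E)&\le\tfrac13H(A).\label{eq:state-third}
\end{align}

By the theorems of Devetak and Winter~\cite{DW}, in the form used in~\cite[Section~3]{HL}, the one-way rates $D_\to$ and $K_\to$ are the regularizations of
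\[
D^{(1)}_\to(\rho^c_{AB})=\sup_XF(X),\qquad K^{(1)}_\to(\rho_{AB})=\sup_{X,T}\{I(X:B|T)-I(X:E|T)\}.
\]
Here $X$ ranges over measurements on $A$, and $T$ is obtained from $X$ by a classical channel.

\begin{theorem}\label{thm:oneway}
Every PPT state $\rho_{AB}$ satisfies
\begin{equation}
K_\to(\rho_{AB})\le\tfrac12D_\to(\rho^c_{AB})\le H(A|B)_\rho .
\end{equation}
In particular, the one-way distillable entanglement of $\rho^c_{AB}$ lies between its hashing rate $H(A|B)_\rho$ and twice that rate.
\end{theorem}

\begin{proof}
We have $I(X:B|T)-I(X:E|T)=F(XT)-F(T)$ and $F(XT)=F(X)$. Applying Proposition~\ref{prop:ensemble} for each value of $T$ gives $F(XT)\le2F(T)$. The difference is therefore at most $\frac12F(X)$. With \eqref{eq:state-doubling}, this gives $K^{(1)}_\to(\rho_{AB})\le\frac12D^{(1)}_\to(\rho^c_{AB})\le H(A|B)$. Apply this to $\rho_{AB}^{\otimes n}$ and regularize.
\end{proof}

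We now allow any finite number of rounds of local operations and public communication, with finite-dimensional memories. Eve holds the transcript $T$. She also holds a purification of the shared states or, in the channel setting, the environments of all channel uses. Channel uses may be interleaved adaptively with the discussion.

A protocol produces an $\ell$-bit key with error $\epsilon$ if the final state of $K_AK_BET$ is within trace distance $\epsilon$ of a uniform shared key that is independent of $ET$. We write $K_\leftrightarrow$ and $P_\leftrightarrow$ for the optimal rates with vanishing error, for states and channels respectively.

\begin{theorem}\label{thm:twoway}
For every PPT state $\rho_{AB}$ and every PPT channel $\cM\colon A\to B$,
\begin{equation}
K_\leftrightarrow(\rho_{AB})\le\tfrac13\min\{H(A)_\rho,H(B)_\rho\},\qquad
P(\cM)\le P_\leftrightarrow(\cM)\le\tfrac13\log\min\{|A|,|B|\}.
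\end{equation}
\end{theorem}

\begin{proof}
Consider a protocol that uses $n$ copies of the resource. Let each party keep the purifying systems of all its local operations. This does not change the state of $K_AK_BET$, and each public message then corresponds to a single local Kraus operator.

Given $T=t$, the state $\psi^t$ just before the final key measurements is pure on Alice's laboratory $\hat A$, Bob's laboratory $\hat B$ and Eve's system $E$. Its marginal on $\hat A\hat B$ is PPT. Indeed, local filters preserve the PPT property, and so does sending a system through a PPT channel. Equation~\eqref{eq:state-third} therefore gives
\[
H(K_A|ET)-H(K_A|K_B)\le I(K_A:\hat B|T)-I(K_A:E|T)\le\tfrac13\sum_tp(t)H(\hat A)_{\psi^t}.
\]
Two states at trace distance $\epsilon$ have conditional entropies $H(K_A|\,\cdot\,)$ that differ by at most $2\epsilon\ell+2$~\cite{Winter}. So the left side is at least $(1-4\epsilon)\ell-4$.

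The sum on the right is the average entropy of entanglement across the cut $\hat A:\hat BE$. In the state setting it starts at $nH(A)_\rho$, and local measurements cannot increase it. In the channel setting the Schmidt rank across this cut starts at one. It grows by a factor of at most $|A|$ per transmission, and local filters cannot increase it. The sum is then at most $n\log|A|$.

The same argument applies to Bob's key and the cut $\hat B:\hat AE$, across which a transmission moves a system of dimension $|B|$. This gives the bounds in terms of $B$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A PPT channel attaining the bounds}

The following channel is modeled on the PPT approximations of private bits in~\cite{HPHH}; see~\cite{RSCH} for larger keys. We need a large key for which the input shield is only about quadratically larger than the key register. We obtain it by giving the output shield one slot for each key value.

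Fix an integer $m\ge2$ and put
\[
M=2^m,\qquad D=m^2M^2,\qquad t=\frac{M-1}{\sqrt D},\qquad\epsilon=\frac t{1+t}<\frac1m .
\]
The input is $A=ZA'$, with $|Z|=M$ and $|A'|=D$. The output consists of an $M$-dimensional register and slots $S=S_1\cdots S_M$, each of dimension $D$. In the Choi operators below, $R$ is the reference for $A'$. In $\ket{z,z'}$, the first label belongs to the reference for $Z$ and the second to the output register.

Let $F_z$ swap $R$ and $S_z$. Let $\Delta_z=\sum_b\kb{b,b}{b,b}_{RS_z}$, extended by the identity on the other slots. Define
\[
C_z\ket{s_1,\dots,s_M}=e^{2\pi i\,s_z(s_1+\dots+s_{z-1})/D}\ket{s_1,\dots,s_M},\qquad U_z=F_zC_z ,
\]
and
\begin{equation}
J_0=D^{-M}\sum_{z,z'}\kb{z,z}{z',z'}\otimes U_zU_{z'}^\dagger,\qquad
J_1=\frac{D^{1-M}}{M-1}\sum_{z\ne z'}\kb{z,z'}{z,z'}\otimes\Delta_z .
\end{equation}
Both operators are positive, and their partial traces over the output equal the identity. They are thus Choi operators of channels $\cG_0$ and $\cG_1$. We set $\cG=(1-\epsilon)\cG_0+\epsilon\cG_1$, with Choi operator $J$.

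We write $\hat Z$ for the outcome of measuring $Z$ in the standard basis. All constants implied by $O(\cdot)$ in this section are absolute. Note that $\epsilon\log(MD)=O(1)$.

\begin{lemma}\label{lem:gadget}
The channel $\cG$ is PPT and has the following properties.
\begin{itemize}
\item[(i)] Every input $\rho$ satisfies $I_c(\rho,\cG^c)\le\log D-H(\hat Z)_\rho+O(1)$. Moreover, $Q(\cG^c)\le\log D+O(1)$.
\item[(ii)] Let $\omega$ be a state on $Z^nW$, for any system $W$, and let $\pi$ be maximally mixed on $A'$. Then
\[
I_c\big(\omega\otimes\pi^{\otimes n},(\cG^c)^{\otimes n}\otimes\id_W\big)\ge n\log D+H(W)_\omega-H(\hat Z^n)_\omega-O(n).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $z\ne z'$ and fix basis values for the other slots. On $RS_zS_{z'}$ we have
\[
U_zU_{z'}^\dagger=\sum_{a,b,c}\varphi(b,c)\kb{b,a,c}{c,b,a},\qquad
(U_zU_{z'}^\dagger)^\Gamma=\sum_{a,b,c}\varphi(b,c)\kb{c,a,c}{b,b,a}.
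\]
Here $\varphi(b,c)$ equals $e^{\pm2\pi ibc/D}$ times a phase depending on $b$ and a phase depending on $c$. So the matrix $\varphi/\sqrt D$ is unitary. It follows that $(U_zU_{z'}^\dagger)^\Gamma=\sqrt D\,K$, where $K^\dagger K=\Delta_z$ and $KK^\dagger=\Delta_{z'}$.

The diagonal operator $J_1$ is unchanged by $\Gamma$. The operator $(J_0+tJ_1)^\Gamma$ is therefore the direct sum of $J_{\rm cl}=D^{-M}\sum_z\kb{z,z}{z,z}\otimes I$ and one block
\[
D^{1/2-M}\begin{pmatrix}\Delta_{z'}&K\\K^\dagger&\Delta_z\end{pmatrix}\ge0
\]
for each unordered pair $z\ne z'$, in the basis $\ket{z',z},\ket{z,z'}$. Hence $\cG$ is PPT. More precisely,
\begin{equation}\label{eq:JGamma}
J^\Gamma=(1-\epsilon)J_{\rm cl}+\epsilon J_2,\qquad\|J_{\rm cl}\|_\infty=D^{-M},\qquad\|J_2\|_\infty=\frac{2D^{1-M}}{M-1}\le D^{1-M},
\end{equation}
where $J_{\rm cl}$ and $J_2$ are Choi operators of channels.

(i) The output of $\cG^c$ has dimension $\rank J\le D^{M+1}+M^2D^M\le2D^{M+1}$. Its entropy is thus at most $(M+1)\log D+1$ per use. On the other side, $\cG(\rho)=\tr_{\rm in}[(\rho\otimes I)J^\Gamma]$. By \eqref{eq:JGamma}, this is a mixture of a state of entropy $H(\hat Z)+M\log D$ and a state of entropy at least $(M-1)\log D$. Concavity gives
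\[
H(\cG(\rho))\ge H(\hat Z)+M\log D-\epsilon\log(MD),
\]
which proves the first claim. For $n$ uses, expand $(J^\Gamma)^{\otimes n}$ by \eqref{eq:JGamma}. A term with $j$ factors $J_2$ gives an output of entropy at least $(nM-j)\log D$, and $j$ has mean $n\epsilon$. So $H(\cG^{\otimes n}(\rho))\ge n(M-\epsilon)\log D$, which proves the second claim.

(ii) First replace $\cG$ by $\cG_0$. A dilation of $\cG_0$ prepares a maximally entangled state on $SS'$ and applies $U_z^T$ to $A'S'$, controlled on $Z$. It sends $ZS$ to the output and $A'S'$ to the complement. Because every $A'S'$ starts maximally mixed, the joint output of $(\cG_0^c)^{\otimes n}\otimes\id_W$ is $\omega_W$ tensored with a maximally mixed state. Its entropy is $H(W)+n(M+1)\log D$. The entropy of $Z^nS^n$ is at most $H(\hat Z^n)+nM\log D$. This gives the claim for $\cG_0$, with no error term.

By \eqref{eq:Ic}, the coherent information is the conditional entropy of the purifying reference given the output of $\cG^{\otimes n}$. It is concave in that channel. Replacing one factor $\cG_0$ by $\cG_1$ changes it by at most $2\log(MD)$. Indeed, by data processing both values lie between those obtained by keeping that input and by discarding it, and these differ by a conditional mutual information with a system of dimension $MD$. On average $n\epsilon$ factors are replaced, so the loss is $O(n)$.
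\end{proof}

\begin{theorem}\label{thm:optimal}
The constants in Proposition~\ref{prop:ensemble}, in the bound $P(\cN^c)\le\frac12Q(\cN)$, and in Theorem~\ref{thm:oneway} are optimal. So is the constant $\frac13$ in Theorem~\ref{thm:twoway}. More precisely, as $d\to\infty$, the suprema of $P(\cM)$ and of $P_\leftrightarrow(\cM)$ over PPT channels with input dimension $d$ and arbitrary finite output dimension are both $\frac13\log d-O(\log\log d)$.
\end{theorem}

\begin{proof}
Take $\cN=\cG^c$ and the uniform ensemble $\rho_z=\kb zz\otimes\pi$. Lemma~\ref{lem:gadget} gives
\[
I_c(\rho_z,\cN)=\log D+O(1),\qquad I_c(\bar\rho,\cN)=\log D-m+O(1).
\]
Since $\log D=2m+2\log m$, the ratio tends to $2$. Equation~\eqref{eq:priv} gives $P(\cG)\ge m-O(1)$, while $Q(\cG^c)\le2m+O(\log m)$ and $\log|A|=3m+2\log m$.

For the normalized Choi state $\rho$ of $\cG$, measuring the reference of $Z$ prepares this same ensemble. Hence $K_\to(\rho)\ge m-O(1)$ and $D_\to(\rho^c)\ge2m-O(1)$. Its conditional entropy is $m+O(\log m)$, and Alice's entropy is $3m+2\log m$.

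For a general large $d$, take the largest $m$ with $m^22^{3m}\le d$. Precede $\cG$ by a channel that acts as the identity on a subspace of that dimension. The composition is PPT and has private capacity at least $m-O(1)$. Theorem~\ref{thm:twoway} supplies the upper bound.
\end{proof}

\subsection{Superadditivity of more capable channels}

Lemma~\ref{lem:gadget} shows that $\cG^c$ rewards inputs whose measurement outcomes are predictable. A noiseless channel rewards inputs of high entropy. We mix the two so that an uncertainty relation prevents a single use from collecting both rewards, while entangled inputs collect part of both. To defeat every fixed block length we make useful transmissions rare, in the spirit of~\cite{Cubitt,ES}, and connect them by entanglement swapping.

\begin{theorem}\label{thm:super}
Fix $k\ge1$ and $1<\gamma<33/32$. There are a constant $c>0$ and channels $\cN\colon A\to B$ with PPT complement and arbitrarily large $|A|$ such that
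\begin{equation}
Q(\cN)\ge c\log|A|\qquad\text{and}\qquad Q(\cN)\ge\gamma\cdot\tfrac1j\Qo(\cN^{\otimes j})\quad\text{for all }j\le k .
\end{equation}
\end{theorem}

\begin{proof}
Let $m$ be even, and regard $Z$ as $m/2$ left qubits and $m/2$ right qubits. Choose $\theta\in(0,1)$ with $\gamma(1+3k\theta)<33/32$. The channel has input $ZA'$ and takes one of three branches. The choice of branch is public, meaning that both $B$ and $E$ receive it.
\begin{itemize}
\item \emph{Relay}, with probability $1-\theta$. Each left qubit is measured together with the corresponding right qubit in the Bell basis, and $A'$ is measured in the standard basis. All outcomes are public.
\item \emph{Deliver}, with probability $\theta/4$. The register $Z$ goes to $B$, and $A'$ is measured in the standard basis with public outcome.
\item \emph{Hide}, with probability $3\theta/4$. Each qubit of $Z$ is rotated from one of the three Pauli bases to the standard basis. The bases $L=L_1\cdots L_m$ are independent, uniform and public. Then $E$ receives the output of $\cG$, and $B$ that of $\cG^c$.
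\end{itemize}
The map to $E$ is PPT in every branch, so $\cN^c$ is PPT. We call the last two branches \emph{active}. The coherent information of any input is the average of the coherent informations conditioned on the public data.

\emph{One active use.} For a qubit $\tau$ with Bloch vector $v$, we have $1-H(\tau)=\phi(|v|)$, where $\phi(s)=\sum_{i\ge1}s^{2i}/(2i(2i-1)\ln2)$. The coefficients are nonnegative, so $\phi(v_1)+\phi(v_2)+\phi(v_3)\le\phi(|v|)$. The entropies of the three Pauli measurements therefore sum to at least $2+H(\tau)$, which is the uncertainty relation of~\cite{CYGG}. Applying it qubit by qubit, and then using data processing, gives
\[
H(\hat Z|L)\ge\sum_{i=1}^m\Big(\tfrac23+\tfrac13H(Z_i|\hat Z_{<i}L_{<i})\Big)\ge\tfrac23m+\tfrac13\sum_{i=1}^mH(Z_i|Z_{<i})=\tfrac23m+\tfrac13H(Z).
\]
Together with Lemma~\ref{lem:gadget}(i), this bounds the coherent information of a use that is conditioned to be active by
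\[
\tfrac14H(Z)+\tfrac34\big(\log D-\tfrac23m-\tfrac13H(Z)\big)+O(1)=m+O(\log m).
\]

\emph{At most $k$ uses.} Among $j\le k$ uses, let $a$ be the number of active ones. Condition on their positions and on the outcomes of the relays. If $a=0$, the coherent information vanishes. If $a=1$, the previous bound applies, because the conditional input does not depend on which active branch is taken. If $a\ge2$, the coherent information is at most $a\log|A|\le a(a-1)\log|A|$. Since $\Pr[a=1]\le j\theta$ and $\mathbb E[a(a-1)]=j(j-1)\theta^2$, we obtain
\begin{equation}\label{eq:kletter}
\tfrac1j\Qo(\cN^{\otimes j})\le\theta\big((1+3k\theta)m+O((1+k\theta)\log m)\big).
\end{equation}

\emph{Many uses.} Arrange $n$ uses on a circle. Put the right qubits of each use in Bell pairs with the left qubits of the next, and let every $A'$ be maximally mixed. After the relay measurements, consecutive active uses share $m/2$ Bell pairs in publicly known Bell states. The branches of the active uses are still independent, with probabilities $\frac14$ and $\frac34$.

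Suppose $a\ge2$, and apply Lemma~\ref{lem:gadget}(ii) with $W$ the delivered qubits. Each hiding use contributes $\log D-O(1)$, and each Bell pair contributes to $H(W)-H(\hat Z^{\,\cdot}|L)$ as follows.
\begin{itemize}
\item If both ends are delivered, it contributes $0$.
\item If exactly one end is delivered, it contributes $1-1=0$.
\item If both ends are hidden, the two outcomes have one bit of entropy when the bases agree and two bits otherwise. The mean contribution is $-\frac53$.
\end{itemize}
The average coherent information per active use is therefore at least
\[
\tfrac34\log D-\tfrac9{16}\cdot\tfrac53\cdot\tfrac m2-O(1)\ge\tfrac{33}{32}m-O(1).
\]
The events with $a\le1$ contribute a nonnegative amount, and their probability vanishes as $n\to\infty$. Hence $Q(\cN)\ge\theta(\frac{33}{32}m-O(1))$. Comparing with \eqref{eq:kletter} and $\log|A|=3m+2\log m$ proves the theorem for all large even $m$.
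\end{proof}

These channels have $Q(\cN^c)=0$, while $Q(\cN)-\Qo(\cN)\ge(1-1/\gamma)c\log|A|$ is unbounded. So the quantum capacity of the complement, which bounds $P-Q$ in \eqref{eq:HL}, gives no dimension-independent bound on $Q-\Qo$. By~\cite[Corollary~2.4]{HL}, these channels also satisfy $\Po(\cN^{\otimes j})=\Qo(\cN^{\otimes j})$ for every $j$. The conclusions of Theorem~\ref{thm:super} therefore hold for the private capacity and private information as well.

\section{Outlook and open problems}\label{sec:outlook}

For channels with PPT complement, we have shown that regularization is necessary and that it gains at most a factor of two. The supremum of $Q/\Qo$ over this class lies in $[33/32,2]$, and we do not know its value. We also do not know whether any constant works for all regularized more capable channels, since Lemma~\ref{lem:overlap} uses the positivity of the partial transpose directly.

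Two questions concern secret key. First, does $K_\leftrightarrow(\rho_{AB})\le H(A|B)_\rho$ hold for all PPT states? Our proof of the one-way bound does not extend to many rounds, because Alice's measurements can increase the conditional entropy. Second, the channel $\cG$ has a much larger output than input. The largest key rate of a PPT state on $\mathbb C^d\otimes\mathbb C^d$ is at most $\frac13\log d$, but our example does not show that this value is approached when both dimensions are restricted.

\appendix
\section{Entropy of permutation-invariant states}

\begin{lemma}\label{lem:perm}
Let $\tau$ be a state on $E_1^n\cdots E_r^n$ that is invariant under independent permutations of the $n$ copies of each $E_i$. Then
\begin{equation}
H(\tau)\ge\sum_{i=1}^r\Big(H(E_i^n)_\tau-|E_i|^2\log(n+1)\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Schur--Weyl duality, the space of $E_i^n$ is $\bigoplus_\lambda\mathcal U^i_\lambda\otimes\mathcal V_\lambda$. The $\mathcal V_\lambda$ are inequivalent irreducible representations of $\mathfrak S_n$, and $\sum_\lambda\dim\mathcal U^i_\lambda\le(n+1)^{|E_i|^2}$; see~\cite{CM}. Schur's lemma for $\mathfrak S_n^r$ gives
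\[
\tau=\bigoplus_{\lambda_1,\dots,\lambda_r}q(\lambda_1,\dots,\lambda_r)\;\tau_{\lambda_1\dots\lambda_r}\otimes\pi_{\lambda_1}\otimes\dots\otimes\pi_{\lambda_r},
\]
where $q$ is a probability distribution and $\pi_\lambda$ is maximally mixed on $\mathcal V_\lambda$. Hence $H(\tau)\ge\sum_i\mathbb E_q\log\dim\mathcal V_{\lambda_i}$. The marginal on $E_i^n$ has the same form with the single index $\lambda_i$, so
\[
H(E_i^n)_\tau\le\mathbb E_q\log\dim\mathcal V_{\lambda_i}+\log\sum_\lambda\dim\mathcal U^i_\lambda .
\]
Summing over $i$ proves the claim.
\end{proof}

\end{document}
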